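# How many order-up-to levels does lot sizing with inventory bounds need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Önal et al. (2012) showed that, in lot sizing with inventory bounds, the best destination of a replenishment can depend on its origination, contrary to a claim of Liu (2008). We determine the cost of ignoring this dependence when no setup cost exceeds $\rho\ge1$ times an earlier one. For positive net demands, the recursion of Liu has worst-case ratio exactly $(1+\rho)/2$. We then give each period a list of $k$ order-up-to levels that must serve every starting stock. For deterministic integer demands and linear holding costs, the best possible guarantee is exactly $\rho^{1/k}$. For independent bounded integer demands, convex holding and backlogging costs, and a given distribution of the initial stock, we obtain the guarantee $4\rho^{1/k}+6$, whose exponent is optimal. In that model, $\mathcal O(\alpha^{-1}\log(2\rho/\alpha))$ levels give the guarantee $1+\alpha$ for $0<\alpha\le1$. None of these bounds depends on the length of the horizon.

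## 1 Introduction and problem description

The economic lot-sizing problem with inventory bounds (ELSB) goes back to Love (1973). Liu (2008) proposed to compute one destination period for each replenishment period, and to use it regardless of the stock with which that period is entered. Önal et al. (2012) gave an instance on which this fails. They repaired the algorithm by computing a destination for every pair of origination and replenishment periods. We ask how much of this information is needed: what is lost if each period keeps only $k$ destinations, chosen independently of the origination?

A destination that does not depend on the starting stock is an order-up-to level, so the question also applies to stochastic demand. One level per period is optimal when setup costs are non-increasing, by the $(s,S)$ theory of Scarf (1960) and Veinott (1966); see Perera and Sethi (2023) for a survey. If setup costs can grow by a factor $\rho$, rounding them up to a non-increasing sequence gives the guarantee $\rho$. We know of no earlier horizon-independent result that improves on this factor with a fixed number of levels. The approximation algorithms of Halman et al. (2012) and Levi and Shi (2013) for stochastic lot sizing do not aim at such a bound on the number of levels.

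We use the following model, in which all quantities are integers. In period $t=1,\dots,n$, the starting stock $x\le b_t$ is raised to a level $y\ge x$ with $a_t\le y\le b_t$. The cost is
$$K_t\delta(y-x)+p_t(y-x)+h_t(y)+\pi_t(y),$$
where $K_t,p_t\ge0$, $\delta(0)=0$, and $\delta(z)=1$ for $z>0$. The next starting stock is $y-D_t$. The demands $D_t\ge0$ are independent and have finite support. The expected holding and backlogging costs $h_t,\pi_t:\mathbb Z\to[0,\infty)$ are convex, with $h_t$ non-decreasing and $\pi_t$ non-increasing. The bounds $a_t\le b_t$ are finite, and $b_t-D_t\le b_{t+1}$ always holds.

The ELSB with inventory bounds $0\le I_t^L\le I_t^U$ is the special case in which $D_t=d_t$ is deterministic, $a_t=d_t+I_t^L$, $b_t=d_t+I_t^U$, $\pi_t=0$, and $h_t(y)$ is a multiple of $\max\{y-d_t,0\}$. As usual, its lower bounds are also taken to be effective, i.e., $a_t-d_t\le a_{t+1}$. We write $d_{i,j}=d_i+\dots+d_j$.

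Let $\bar K_t=\max_{m\ge t}K_m$ and $\bar K_{n+1}=0$. Throughout, $\rho\ge1$ is a number with
$$\bar K_t\le\rho K_t\qquad(t=1,\dots,n).$$
Given non-empty *lists* $S_t\subseteq[a_t,b_t]$, a policy *follows* them if each positive order in period $t$ ends at a level in $S_t$.

Section 2 finds the worst-case ratio of Liu's recursion under positive net demands. Section 3 shows that $\rho^{1/k}$ is the exact guarantee for lists of size $k$ in the ELSB. Section 4 shows that the exponent $1/k$ persists under stochastic demand.

## 2 The error of the recursion of Liu (2008)

### 2.1 The two recursions

Consider the ELSB with zero initial and final inventory. We use the notation of Önal et al. (2012). The amount still to be ordered after period $i$ lies between $L_i=d_{i+1,n}-I_i^U$ and $U_i=d_{i+1,n}-I_i^L$, and both sequences are non-increasing. In this section we assume *positive net demands*, i.e., $U_0>U_1>\dots>U_n$.

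Let $e(i)=\max\{j:U_j\ge L_i\}$, and let $c_m$ be $p_m$ plus the unit holding costs of periods $m,\dots,n$. Reducing the remaining amount from $z$ to $z'$ in period $m$ costs $K_m\delta(z-z')+c_m(z-z')$, and is infeasible if $z'>z$. This accounting changes the cost of every plan by the same constant.

By equations (1)–(2) of Önal et al. (2012), an optimal plan is a shortest path from $(0,U_0)$ to period $n$ along the arcs of Table 1, where $m\le n$ is the replenishment period.

| type | tail | head | indices |
|---|---|---|---|
| (a) | $(i,U_i)$ | $(m,L_m)$ | $m=i+1$ |
| (b) | $(i,U_i)$ | $(j,U_j)$ | $m=i+1\le j\le e(m)$ |
| (c) | $(i,L_i)$ | $(m,L_m)$ | $i<m\le e(i)+1$ |
| (d) | $(i,L_i)$ | $(j,U_j)$ | $i<m\le e(i)+1\le j\le e(m)$ |

Table 1: Arcs of the exact recursion

Let $\hat G$ denote the values of Liu's recursion, which is (4)–(5) in the same paper. It keeps the arcs (a) and (c). In (b) and (d), it replaces the range of $j$ by the single value
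$$\tau(m)\in\arg\min_{m\le j\le e(m)}\{\hat G_j(U_j)-c_mU_j\}.$$
We assume that $\tau(m)$ is computed exactly, which enumeration does in $\mathcal O(n^2)$ total time.

### 2.2 The worst-case ratio

**Theorem 1.** *For the ELSB with positive net demands, Liu's recursion returns a plan whose cost is at most $(1+\rho)/2$ times the optimum. In particular, it is exact if setup costs are non-increasing.*

*Proof.* For an arc of type (a), (b) or (c), the value of $\hat G$ at the tail is at most the arc cost plus the value at the head. We claim that an arc of type (d) satisfies
$$\hat G_i(L_i)\le\bar K_m+c_m(L_i-U_j)+\hat G_j(U_j).\tag{1}$$
Fix $i$ and $j$, and use downward induction on $m$. With $\tau=\tau(m)$,
$$c_m(L_i-U_\tau)+\hat G_\tau(U_\tau)\le c_m(L_i-U_j)+\hat G_j(U_j).\tag{2}$$
If $U_\tau\le L_i$, then Liu's destination is feasible, and (1) follows from (2). Otherwise $\tau\le e(i)$, so $m'=\tau+1>m$ also gives an arc of type (d) for $i$ and $j$. If $c_{m'}\le c_m$, then (1) follows by induction.

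So let $c_{m'}>c_m$. Write $\hat G_\tau(U_\tau)=K_{m'}+c_{m'}(U_\tau-z)+G'$, where $z<U_\tau$ and $G'$ are the level and value of the head chosen from $(\tau,U_\tau)$. If $z>L_m$, then $z=U_{\tau(m')}$ with $m\le\tau(m')\le e(m)$, and $G'-c_mz<\hat G_\tau(U_\tau)-c_mU_\tau$. This contradicts the choice of $\tau$.

Hence $z\le L_m$, and Liu's recursion can reach the same head from $(m,L_m)$ through period $m'$. Therefore
$$\hat G_m(L_m)\le\hat G_\tau(U_\tau)-c_{m'}(U_\tau-L_m)\le\hat G_\tau(U_\tau)-c_m(U_\tau-L_m).$$
Together with (2) and the arc of type (c) from $(i,L_i)$ to $(m,L_m)$, this proves (1).

Summing along an optimal path, the error is at most the sum of $\bar K_m-K_m$ over its arcs of type (d). Each such arc is preceded by its own arc of type (a), which pays a setup in some period $m_0<m$. Finally,
$$\bar K_m-K_m\le(1-1/\rho)\bar K_m\le(\rho-1)\min\{K_{m_0},K_m\}\le\tfrac{\rho-1}{2}(K_{m_0}+K_m).\qquad\square$$

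**Example 1.** The ratio is tight. Take four periods with demand $d$ each, no holding costs, $I^L=0$, and
$$I^U=(2d-1,2d,d,0),\qquad K=(1,1,\rho,0),\qquad p=(0,2\rho/d,0,0).$$
The order quantities $(3d-1,1,0,d)$ cost $2+2\rho/d$. Since $\hat G_2(U_2)=\rho$ and $\hat G_3(U_3)=0$, we have $\tau(2)=2$. As $L_1=d+1>U_3$, Liu's plan must either order in period 3 or go to $L_2=0$ in period 2. It thus costs at least $1+\rho$, and the ratio tends to $(1+\rho)/2$ as $d\to\infty$.

## 3 Lists of $k$ destinations under deterministic demand

### 3.1 Dynamic programming recursion

This subsection applies to the general model. We use the marginal cost accounting of Levi et al. (2007), which charges all holding costs of a unit when it is ordered. Put $A_{n+1}=q_{n+1}=0$ and
$$A_t(y)=h_t(y)+\mathbb E A_{t+1}(y-D_t),\qquad q_t(y)=p_ty+A_t(y).$$
Then $q_t$ is non-decreasing. The function $q_t(y)-\mathbb E q_{t+1}(y-D_t)$ is convex, since it differs from $h_t$ by an affine function.

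The amount $A_t(x)\ge0$ is the unavoidable holding cost of the starting stock $x$. Let $A_t(x)+V_t(x)$ be the optimal expected cost from period $t$ on. With $V_{n+1}=0$ and $V_t^+(y)=\pi_t(y)+\mathbb EV_{t+1}(y-D_t)$, we have
$$V_t(x)=\min_{\max\{x,a_t\}\le y\le b_t}\{K_t\delta(y-x)+q_t(y)-q_t(x)+V_t^+(y)\}.\tag{3}$$
For given lists, define $W_t$ and $W_t^+$ in the same way, with $y$ further restricted to $\{x\}\cup S_t$. To prove a guarantee $\gamma\ge1$, it suffices to show $W_t\le\gamma V_t$.

All four functions are non-negative and non-increasing. Monotonicity follows by induction: if $y$ is chosen from $x$, then $\max\{y,x'\}$ can be chosen from $x'>x$ at no higher cost.

Let $s_t$ be a minimizer of $H_t=W_t^++q_t$ on $[a_t,b_t]$. The next lemma is Scarf's argument, in the strong form of $K$-convexity used by Gallego and Scheller-Wolf (2000).

**Lemma 1.** *If $s_m\in S_m$ for all $m>t$, then $H_t(x)\le H_t(y)+\bar K_t$ for $s_t\le x\le y\le b_t$.*

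*Proof.* Say that $\phi$ has property $P(K)$ if
$$\phi(x)-\phi(y)+(y-x)\big(\phi(x_0+1)-\phi(x_0)\big)\le K$$
whenever $x_0\le x\le y$ and all arguments are in its domain. The property is preserved by shifts, by averaging, and by adding convex functions. So if $W_{t+1}+q_{t+1}$ has $P(\bar K_{t+1})$, then $H_t$ has $P(\bar K_t)$. Taking $x_0=s_t$ gives the assertion, which is trivial if $s_t=b_t$.

To continue the induction, let $s_t\in S_t$ and $\phi=W_t+q_t$. Take $x_0\le x\le y$ and $\lambda=\phi(x_0+1)-\phi(x_0)$. There is a level $z\ge y$ in $[a_t,b_t]$ with $\phi(y)\ge H_t(z)$. Also $\phi(x)\le H_t(z)+\bar K_t$, by ordering up to $s_t$ if $x<s_t$, and by the assertion otherwise. This settles the case $\lambda\le0$.

If $\lambda>0$, then ordering is not optimal at $x_0$, because the same level could be reached from $x_0+1$. Hence $\lambda\le H_t(x_0+1)-H_t(x_0)$, and
$$\phi(x)-\phi(y)+\lambda(y-x)\le H_t(x)-H_t(z)+\lambda(z-x)\le\bar K_t.\qquad\square$$

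### 3.2 Construction of the lists

**Theorem 2.** *For every ELSB instance and every $k\ge1$, there are lists of size at most $k$ with the following property. From every period and every starting stock, some plan that follows the lists costs at most $\rho^{1/k}$ times the optimum. The list $S_t$ depends only on $\rho$, $k$ and the data of periods $t,\dots,n$.*

*Proof.* Let $\gamma=\rho^{1/k}$. Suppose that $s_m\in S_m$ and $W_m\le\gamma V_m$ for all $m>t$. Then $W_m^+\le\gamma V_m^+$ for all $m\ge t$.

Call $x\in[s_t,b_t]$ *critical* if $W_t^+(x)>\gamma V_t(x)$. Every optimal plan from a critical $x$ orders in period $t$. The largest optimal level $y(x)$ is therefore the largest minimizer of $V_t^++q_t$ on $[x,b_t]$. Set
$$S_t=\{s_t\}\cup\{y(x):x\text{ is critical}\}.$$
Then $W_t\le\gamma V_t$. Indeed, from $x\ge s_t$ we order up to $y(x)$ if $x$ is critical, and order nothing otherwise. From $x<s_t$ we copy the decision of an optimal plan, except that an order goes to $s_t$, which does not increase $H_t$. It remains to bound $|S_t|$.

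Let $v=V_t^+(b_t)$. We first show that $y=y(x)$ satisfies
$$W_t^+(y)\le V_t^+(y)+(\gamma-1)v\tag{4}$$
for every critical $x$. Take the optimal plan from $x$ with the lexicographically largest sequence of levels $y_t=y,y_{t+1},\dots,y_n$. Let $r\ge t$ be the first period with $y_r=b_r$, and let $r=n$ if there is none.

Consider an order in a period $m$ with $t<m\le r$, and let $m'\ge t$ be the period of the previous order. The levels $y_{m'},\dots,y_{m-1}$ are strictly below their upper bounds. Suppose they are also strictly above their lower bounds. Then one unit can be moved between the two orders in either direction, with opposite changes in variable cost and no new setup. This contradicts either optimality or the lexicographic choice.

So one of these levels is at its lower bound. As the lower bounds are effective, the starting stock $x'$ of period $m$ satisfies $x'\le a_m\le s_m$. Consequently
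$$W_m(x')\le K_m+q_m(y_m)-q_m(x')+W_m^+(y_m).$$
In a period $m$ without an order we have $W_m(y_m)\le W_m^+(y_m)$. Both relations hold with equality for $V$, so
$$W_t^+(y)-V_t^+(y)\le W_r^+(y_r)-V_r^+(y_r).$$
The right-hand side is zero if $r=n$, and at most $(\gamma-1)V_r^+(b_r)$ otherwise. Since costs are non-negative and $V_r^+$ is non-increasing, $V_r^+(b_r)\le v$. This proves (4).

Now take critical stocks $x_1>\dots>x_N$, $N\ge1$, with distinct destinations $z_j=y(x_j)$. Then $z_{j+1}<x_j$, since otherwise $z_{j+1}$ would be the largest minimizer on $[x_j,b_t]$. Put
$$w=W_t^+-\gamma v,\qquad w_j=\max\{w(z_j),0\},\qquad Q_j=q_t(z_j)-q_t(x_j)\ge0.$$
By (4) and monotonicity, $V_t^+(z_j)-v\ge w_j$. Criticality therefore gives
$$w(x_j)>\gamma(K_t+Q_j+w_j).\tag{5}$$
Let $E_j=\gamma K_t+(\gamma-1)w_j$. From $w_{j+1}\ge w(x_j)$ and (5) we get $E_{j+1}\ge\gamma E_j$. Using (5) once more and then Lemma 1,
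$$\gamma^NK_t\le E_N<w(x_N)-w(z_N)-Q_N=H_t(x_N)-H_t(z_N)\le\bar K_t\le\gamma^kK_t.$$
Hence $N<k$ and $|S_t|\le k$. $\square$

### 3.3 Tightness of the bound

**Example 2.** Let $n\ge2$ and $r=\rho^{1/(n-1)}$, and let $M$ be a large integer. Consider the ELSB without holding costs in which
$$d_t=M^{2t},\quad p_t=M^{-2t-1},\quad a_t=d_t,\quad b_t=d_{t,n},\quad K_1=1,\quad K_t=r^{n+1-t}\ (t\ge2).$$
For $j=1,\dots,n$, let $x_j=d_{1,j}-1$ and $v_j=1+\sum_{t>j}K_t$. From initial stock $x_j$, one can order one unit in period 1 and $d_t$ units in each period $t>j$. This costs at most $v_j+n/M$.

Conversely, consider a plan from $x_j$ that costs less than $M/2$. It orders less than $d_{t+1}/2$ in each period $t<n$, and hence less than $d_{t+1}$ in periods $1,\dots,t$ together. It must therefore order in every period after $j$. It must also order in one of the periods $1,\dots,j$, so it costs at least $v_j$. If it orders in period 1, the resulting level lies in
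$$J_j=[d_{1,j},\,d_{1,j}+d_2/2).$$
If $S_1$ misses $J_j$ and the plan follows the lists, then $j\ge2$ and the plan costs at least $K_j+\dots+K_n=rv_j$. For $M\ge2rv_1$, both lower bounds also hold for plans that cost $M/2$ or more.

The intervals $J_j$ are disjoint, so a list of size $k$ misses at least $n-k$ of them. Taking $n=k+1$ and $M\to\infty$ shows that the factor $\rho^{1/k}$ in Theorem 2 cannot be improved, for any $k$ and $\rho$.

Now let the initial stock be $x_j$ with probability proportional to $1/v_j$. As $M\to\infty$, the resulting lower bound on the ratio of expected costs tends to $(k+(n-k)r)/n$. The choices $n=k+1$ and $n=2k$ show that, with a random initial stock, no guarantee can be smaller than
$$\max\left\{\frac{\rho^{1/k}}{k+1},\ \rho^{1/(4k)}\right\}.\tag{6}$$

## 4 Lists of $k$ destinations under stochastic demand

The proof of Theorem 2 uses the extreme point structure of optimal plans to keep losses from compounding over time. That structure is not available under random demand. Nevertheless, the lower bound (6) is nearly attained.

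**Theorem 3.** *Consider the general model of Section 1. Let the initial stock have a given distribution with finite support, independent of the demands. In each of the following cases, there are lists of size at most $k$ and a policy following them whose expected cost is at most $\gamma$ times the optimum:*

*(i) $k\ge1$ and $\gamma=4\rho^{1/k}+6$;*

*(ii) $\gamma>1$ and $k=2+\left\lceil\log_\gamma\dfrac{4\rho\gamma^2}{(\gamma-1)^2}\right\rceil$.*

For instance, $6+\lceil\log_2\rho\rceil$ levels per period give the guarantee 2. We prove the theorem by drawing the lists at random, while maintaining an inequality that links the policy's cost to the optimal cost.

### 4.1 An extension of $K$-convexity to pairs of functions

Fix $\gamma>1$, put $\eta=\gamma-1$, and fix $0<\varepsilon\le\eta$. A *chain* is a possibly empty sequence $x_1\le y_1\le x_2\le\dots\le x_l\le y_l$.

Let $f$ and $g$ be real functions on an integer interval with right end $b$. We call $(f,g)$ *$(R,B)$-regular* if $f+R\le g$ and, for every $x_0<b$ in the interval and every chain in $[x_0,b]$,
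$$R+\varepsilon\sum_i\Big[f(x_i)-g(y_i)+(y_i-x_i)\big(g(x_0+1)-g(x_0)\big)\Big]\le\min\{g(x_0)-f(x_0),\,B\}.\tag{7}$$
Informally, the gap between $f$ and $g$ at a point must cover the non-convexity of the pair to the right of that point.

The following operations preserve regularity, as is seen term by term:

- shifting the argument, restricting the interval, and averaging regular pairs;
- adding the same convex function to $f$ and $g$;
- decreasing $f$.

Moreover, subtracting a constant $\kappa\ge0$ from $f$ gives an $(R+\kappa,B')$-regular pair for every $B'\ge B+\kappa$.

The lists will be drawn independently of each other, of the demands and of the initial stock. From now on, $A_t+W_t$ denotes the expected cost of the resulting randomized policy, and $W_t^+(y)=\pi_t(y)+\mathbb EW_{t+1}(y-D_t)$. Let $B_t=\gamma\bar K_t$ and $R_t=B_t/\rho$. We show by backward induction that
$$(F_t,\Gamma_t):=(W_t+\gamma q_t-R_t,\ \gamma V_t+\gamma q_t)\quad\text{is }(R_t,B_t)\text{-regular on }(-\infty,b_t].\tag{8}$$
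This implies $W_t\le\gamma V_t$. For $t=n+1$, all terms are zero.

### 4.2 The induction step

Assume (8) for $t+1$. We drop the index $t$ from $K,q,a,b,R,B,F$ and $\Gamma$. On $[a,b]$, let
$$f=W_t^++\gamma q-R,\qquad g=\gamma V_t^++\gamma q.$$
To obtain this pair, first average $(F_{t+1},\Gamma_{t+1})(y-D_t)$. Then add the convex function $\gamma[\pi_t(y)+q_t(y)-\mathbb Eq_{t+1}(y-D_t)]$ to both components. Finally, subtract $\eta\pi_t+R_t-R_{t+1}$ from the first. Since $0\le R_t-R_{t+1}\le B_t-B_{t+1}$, the pair $(f,g)$ is $(R,B)$-regular.

Set $f=g=\infty$ below $a$, and let $\mu(x)=\min_{x\le y\le b}g(y)$. By (3),
$$\Gamma=\min\{g,\ \gamma K+\mu\}.$$
Let $b=z_1>\dots>z_N$ be the points where $g=\mu$. They are the candidates for the list. Put $z_{N+1}=-\infty$ and $I_j=(z_{j+1},z_j]$. Then $\mu=g(z_j)$ on $I_j$.

For $\phi\le g$ and a finite interval $J$, let $\Theta(\phi;J)$ be the maximum of $\sum_i[\phi(x_i)-g(y_i)]$ over the chains in $J$ with all $y_i\ge a$. The maximum exists because terms with $x_i=y_i$ are non-positive. It is non-negative, and it is convex and non-decreasing in $\phi$. Define
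$$\Delta_j=\Theta(f;I_j)\quad(j<N),\qquad u_j=R+\varepsilon(\Delta_1+\dots+\Delta_{j-1})\quad(j\le N).$$
For $j\ge2$ we have $g(z_j+1)\ge g(z_j)$. Concatenating chains and applying (7) at $z_j$ gives
$$u_j\le\min\{g(z_j)-f(z_j),\,B\},\tag{9}$$
which also holds for $j=1$.

The policy is as follows. Level $z_j$ is put on the list with probability $\theta_j$, where $\theta_N=1$. From $x\in I_j$, nothing is ordered if $z_j$ is not on the list. Otherwise we take the cheaper of ordering up to $z_j$ and, if feasible, ordering nothing. Thus $F=(1-\theta_j)f+\theta_jf^*$ on $I_j$ for $j<N$, and $F=f^*$ on $I_N$, where
$$f^*(x)=\min\big\{f(x),\ K+f(z_j)-\eta\,(q(z_j)-q(x))\big\}\qquad(x\in I_j).\tag{10}$$

**Lemma 2.** *Statement (8) holds for period $t$ if each $j<N$ satisfies at least one of*
$$(1-\theta_j)\big((1+\varepsilon)\Delta_j+u_j\big)+\theta_j(1+\varepsilon)K\le\gamma K,\tag{11}$$
$$(1-\theta_j)\Delta_j\le\theta_j(u_j-K).\tag{12}$$

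*Proof.* We first bound $f^*$, then $F$, and then verify regularity.

*Step 1.* Let $x\in I_j$ and $Q=q(z_j)-q(x)\ge0$. We claim that
$$f^*(x)-\mu(x)\le K-u_j-\eta Q,\qquad\Theta(f^*;[x,z_j])\le K+Q.\tag{13}$$
The first inequality follows from (9) and (10). For the second, let $w=f^*-\gamma q$ and $G=g-\gamma q$. On $[a,b]$, the function $G=\gamma V_t^+$ is non-increasing and $w\le G$. A non-empty chain in $[x,z_j]$ thus has $w(x_{i+1})\le G(y_i)$. As $q$ is non-decreasing,
$$\sum_i[f^*(x_i)-g(y_i)]\le\sum_i[w(x_i)-G(y_i)]\le w(x_1)-G(z_j).$$
By (10), the last expression is at most $K+q(z_j)-q(x_1)\le K+Q$.

*Step 2.* We show that every $x\le b$ satisfies
$$F(x)-\mu(x)+R+\varepsilon\Theta(F;[x,b])\le\gamma K.\tag{14}$$
Note first that if (14) holds throughout $[x,b]$, then
$$R+\varepsilon\Theta(F;[x,b])\le\gamma K.\tag{15}$$
If $\Theta(F;[x,b])=0$, this says $R\le\gamma K$, which follows from $\bar K_t\le\rho K_t$. Otherwise take a maximizing chain with only positive terms. Then $F(x_1)>g(y_1)\ge\mu(x_1)$, and (14) at $x_1$ gives (15).

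We prove (14) for $x\in I_j$ by induction on $j$. Let $T_j=\Theta(F;(z_j,b])$. If a chain has $x_i\le z_j<y_i$, then replacing $y_i$ by $z_j$ does not decrease its sum. Hence
$$\Theta(F;[x,b])\le\Theta(F;[x,z_j])+T_j.$$
Splitting in the same way at $z_{j-1},\dots,z_2$ and using $F\le f$ gives $R+\varepsilon T_j\le u_j$.

Suppose that (11) holds or $j=N$. The left-hand side of (14) is at most $\Psi(F)$, where
$$\Psi(\phi)=\phi(x)-\mu(x)+\varepsilon\Theta(\phi;[x,z_j])+u_j.$$
By (13) and $\varepsilon\le\eta$, we have $\Psi(f^*)\le(1+\varepsilon)K\le\gamma K$, which settles $j=N$. For $j<N$, the definition of $\Delta_j$ gives $\Psi(f)\le(1+\varepsilon)\Delta_j+u_j$. Convexity of $\Psi$ and (11) yield (14).

Suppose instead that (12) holds. Throughout $I_j$,
$$F-\mu\le(1-\theta_j)\Delta_j+\theta_j(K-u_j)\le0.$$
As $\mu$ is constant on $I_j$ and $g\ge\mu$, it follows that $\Theta(F;[x,z_j])=0$. The left-hand side of (14) is then at most $R+\varepsilon T_j$. This is at most $\gamma K$ by (15) and the induction hypothesis.

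*Step 3.* From $F\le f$ and (14) we get $F+R\le\Gamma$. Call $y$ *passive* if $\Gamma(y)=g(y)$, and *active* otherwise. The point $b$ is passive. An active $y$ has $\mu(y-1)\le\mu(y)=\mu(y+1)$, so
$$\Gamma(y-1)\le\Gamma(y),\qquad\Gamma(y+1)\le\Gamma(y).\tag{16}$$
In particular, $\Gamma$ is concave on any interval whose interior points are active.

Fix $x_0<b$, put $\lambda=\Gamma(x_0+1)-\Gamma(x_0)$, and consider a chain in $[x_0,b]$ with sum
$$\Sigma=\sum_i[F(x_i)-\Gamma(y_i)+\lambda(y_i-x_i)].$$
We may assume that all $y_i$ are passive. To see this, let an active $y_i$ move in either direction until it meets a passive point, $x_i$ or $x_{i+1}$. On this range $\Sigma$ is convex in $y_i$, so one of the two ends does not decrease it. At $x_i$ we delete the pair, and at $x_{i+1}$ we merge it with the next pair. Neither operation decreases $\Sigma$, because $F\le\Gamma$. Each such step removes one active $y_i$.

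If $x_0$ is passive, then $x_0\ge a$ and $\lambda\le g(x_0+1)-g(x_0)$. Since $F\le f$, inequality (7) for $(F,\Gamma)$ follows from (7) for $(f,g)$.

If $x_0$ is active, then $\lambda\le0$ by (16), so $\Sigma\le\Theta(F;[x_0,b])$. Now (14) gives $R+\varepsilon\Sigma\le\Gamma(x_0)-F(x_0)$, and (15) gives $R+\varepsilon\Sigma\le\gamma K\le B$. $\square$

### 4.3 The size of the lists

*Proof of Theorem 3.* First let $k=1$, and take the lists $S_t=\{s_t\}$ of Section 3.1. An order from $x$ to $y$ can be replaced by an order up to $s_t$ if $x<s_t$, and by no order otherwise. By Lemma 1, this costs no more than the original order would with setup cost $\bar K_t\le\rho K_t$. Induction gives the guarantee $\rho$.

In the remaining cases, it suffices to choose in each period probabilities that satisfy Lemma 2 and $\sum_j\theta_j\le k$. We then draw the list by systematic sampling (Madow, 1949). Place half-open intervals of lengths $\theta_j$ end to end from 0, draw $\xi$ uniformly from $[0,1)$, and select $z_j$ if its interval meets $\xi+\mathbb Z$. Every realization has at most $k$ levels. By (8), the expected cost averaged over the lists is at most $\gamma$ times the optimum. So some fixed choice of lists achieves this bound.

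If $K=0$, then $B=0$, and (9) gives $\Delta_j=0$ for all $j<N$. Then $\theta_j=0$ satisfies (12). Assume from now on that $K>0$, so that $u_1=R>0$.

(i) Let $k\ge2$ and $\beta=\max\{2,\rho^{1/k}\}$. We use the construction with $\varepsilon=2\beta$ and $\gamma=2(1+\varepsilon)$, which is at most $4\rho^{1/k}+6$. Put
$$\theta_j=\frac{\Delta_j}{\Delta_j+u_j/2}\qquad(j<N),$$
so that $(1-\theta_j)\Delta_j=\theta_ju_j/2$. If $u_j\ge2K$, then (12) holds. Otherwise the left-hand side of (11) is at most $2\theta_j(1+\varepsilon)K+2(1-\theta_j)K\le\gamma K$.

Let $X$ be a sum of independent Bernoulli variables with means $\theta_1,\dots,\theta_{N-1}$. By (9),
$$\frac{\mathbb E\beta^X}{\mathbb P(X=0)}=\prod_{j<N}\frac{1-\theta_j+\beta\theta_j}{1-\theta_j}=\prod_{j<N}\frac{u_{j+1}}{u_j}\le\frac BR=\rho\le\beta^k.$$
Since $\beta\ge2$ and $k\ge2$, we always have $\beta^{X-k}\ge X-k+1+\mathbf 1_{\{X=0\}}$. Taking expectations gives $\mathbb EX\le k-1$. Together with $\theta_N=1$, this yields $\sum_j\theta_j\le k$.

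(ii) Let $\varepsilon=\eta$ and $u^*=K+\eta K/2$. For $j<N$, put
$$\theta_j=\begin{cases}0&\text{if }u_j\le u^*\text{ and }u_j+\gamma\Delta_j\le\gamma K,\\ 1&\text{if }u_j\le u^*\text{ and }u_j+\gamma\Delta_j>\gamma K,\\ \Delta_j/(\Delta_j+u_j-K)&\text{if }u_j>u^*.\end{cases}$$
The first two cases satisfy (11), and the third satisfies (12).

The quantity $\gamma K-u_j$ is non-increasing in $j$ and at most $\gamma K$. At an index of the second case, it is at least $\eta K/2$, and $\gamma K-u_{j+1}<(\gamma K-u_j)/\gamma$. So there are at most $1+\log_\gamma(2\gamma/\eta)$ such indices.

For the third case, concavity of the logarithm gives $\min\{1,w\}\le\log_\gamma(1+\eta w)$ for $w\ge0$. Hence
$$\theta_j\le\min\Big\{1,\frac{\Delta_j}{u_j-K}\Big\}\le\log_\gamma\frac{u_{j+1}-K}{u_j-K}.$$
These indices are consecutive. They have $u_j-K>\eta K/2$, while $u_N\le B\le\gamma\rho K$. Their probabilities therefore sum to at most $\log_\gamma(2\gamma\rho/\eta)$. Adding $\theta_N=1$, we obtain
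$$\sum_j\theta_j\le2+\log_\gamma\frac{4\rho\gamma^2}{\eta^2}\le k.\qquad\square$$

By (6) and Theorem 3, the worst-case ratio in the stochastic model is $\Theta(\rho^{1/k})$ for each fixed $k$. For $0<\alpha\le1$, the number of levels needed in the worst case for the guarantee $1+\alpha$ is $\Omega(\alpha^{-1}\log\rho)$ and $\mathcal O(\alpha^{-1}\log(2\rho/\alpha))$. These orders agree when $\rho\ge2/\alpha$. We do not know whether the exact guarantee $\rho^{1/k}$ of Theorem 2 also holds under stochastic demand.
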